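\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\safe}{\mathrm{safe}}
\newcommand{\Opt}{\Pi^\star_{\safe}}

\title{Safety and Convergence from One Limit:\\
A Short Proof for Constrained Natural Policy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Constrained Natural Policy Gradient (C-NPG) flow of Milosevic, M\"uller and
Scherf stays safe and converges to the Bregman projection of its initial policy
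onto the optimal safe policies. Existing proofs use the theory of Hessian
gradient flows or a family of regularized linear programs. They treat safety
and convergence separately, and need a further argument for barriers that are
infinite on the boundary. We give a self-contained proof that takes a single
termwise limit in the integrated flow equation. Safety, optimality and the
projection property are three readings of that limit. The proof is the same for
every admissible barrier, including the logarithmic one.
\end{abstract}

\section{Introduction}

In a constrained Markov decision process (CMDP), an agent maximizes its return
while keeping several expected costs below given thresholds.
\citet{milosevic2024} proposed to enforce the thresholds by adding barrier terms
to the metric of the natural policy gradient. Their main theoretical result
(Theorems~4.4 and~4.5 there) concerns the resulting flow, C-NPG. The flow stays
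safe, its return tends to the constrained optimum, and its policy tends to the
optimal policy that is closest to the initialization in the associated
divergence.

Their proof reduces these claims to general results on Hessian gradient flows,
where most of the work takes place. This note proves them directly, using the
chain rule, compactness and the positivity of the Kullback--Leibler (KL)
divergence.

The main observation concerns signs. The integrated flow equation is a sum with
one term for each inequality that defines the safe set. If we test it in a
direction pointing from a cluster point of the trajectory to any safe policy,
then every term that diverges tends to $-\infty$. Infinite terms cannot cancel,
so we may pass to the limit without any estimate.

\paragraph{Related Work}
\emph{Hessian gradient flows} of linear objectives are straight lines in dual
coordinates \citep{bayer1989,iusem1999,alvarez2004}.
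Proposition~\ref{prop:linear} below is this classical fact. Its transfer to
overparametrized policies is also known \citep{oostrum2023,muller2023}, and we
reprove the part we need. \citet{alvarez2004} show that such a flow cannot reach
the boundary in finite time, using two lemmas on normal cones. They then study
convergence with a Lyapunov function, and treat linear programs without the
Bregman-function assumption in a separate section. Some structure is needed,
since the Legendre property alone does not force the path to converge
\citep{bolte2020}.

\emph{Central path arguments} give the shortest earlier route that we know.
\citet[Section~2.3]{mullercayci2024} identify the flow at time $t$ with the
solution of a regularized linear program and then compare objective values;
\citet{milosevic2025} take this view of C-NPG. The identification of the limit
assumes that the flow exists for all times, so safety has to be proved
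beforehand. It also uses strict convexity of the potential and its continuity at
the limit point, which fails for a logarithmic barrier with an active
constraint. \citet{demarchi2026} discuss the corresponding obstacle for
convergence rates of mirror descent.

\emph{Analytic centers and information projections} are the closest precedents
for our limit argument. Passing to a cluster point in the optimality conditions
is a classical way to find the limit of the logarithmic central path; see
\citet{mclinden1980} and \citet{adler1991} on these limits. The principle that
an infinite slope at the boundary forces maximal support and a Pythagorean
identity comes from the theory of $I$-projections
\citep{csiszar1975,csiszar2004}. See \citet{dellapietra2002} for a Pythagorean
identity for Bregman distances.

\paragraph{Rethinking the Proof}
The ingredients above are not ours. Our contribution is the observation that one
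limit formula, \eqref{eq:limit} below, holds along bounded and unbounded
sequences of times alike, and that it replaces all the arguments in
Table~\ref{tab:routes}. We use no Lyapunov function, normal cone or regularized
program. We do not have to check that the potential is of Legendre type, or to
know in advance that the projection exists.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.21\linewidth}p{0.47\linewidth}p{0.24\linewidth}@{}}
\toprule
Claim & Earlier argument & Choice in \eqref{eq:limit}\\
\midrule
Safety & Normal cones \citep[Theorem~4.1]{alvarez2004}, or interiority of
regularized optimizers \citep[Theorem~2.4]{muller2024fisher}
& $t_n$ bounded, $\pi=\pi_0$\\[2pt]
Optimality & Lyapunov function, or central path comparison
& $t_n\to\infty$, $\pi$ safe\\[2pt]
Limit, finite barrier & Central path, continuity and strict convexity
\citep[Corollary~2.11]{mullercayci2024}
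& $t_n\to\infty$, $\pi$ optimal\\[2pt]
Limit, infinite barrier & Separate analysis \citep[Section~4.5]{alvarez2004}
& the same\\[2pt]
Fewest active constraints & Lemma on projections
\citep[Lemma~A.2]{muller2024fisher} & the same\\
\bottomrule
\end{tabular}
\caption{The parts of the result and the arguments behind them.}
\label{tab:routes}
\end{table}

\paragraph{Contributions}
\begin{itemize}
\item In Section~\ref{sec:identity}, we integrate the flow and take the limit,
for any regular parametrization and any pseudo-inverse.
\item In Section~\ref{sec:analysis}, we deduce both theorems of
\citet{milosevic2024}. The proof also identifies the limit policy when their
divergence is infinite on all optimal policies.
\end{itemize}

\section{Background}\label{sec:background}

Fix finite sets $\cS$ and $\cA$ of states and actions, a transition kernel $P$,
an initial distribution $\mu$ and a discount factor $\gamma\in[0,1)$. Let
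$r\in\R^{\cS\times\cA}$ be the reward, and let
$c_1,\dots,c_m\in\R^{\cS\times\cA}$ be costs with thresholds $b_1,\dots,b_m$.
The stationary policies form the compact set $\Pi=\Delta_\cA^\cS$.

\paragraph{Occupancy Measures}
Let $P_\pi$ be the state transition matrix under $\pi$. The occupancy measure of
$\pi$ is $d_\pi(s,a)=d_\pi(s)\pi(a|s)$, where the state marginal is the unique
solution of
\begin{equation}\label{eq:bellman}
(\mathrm{Id}-\gamma P_\pi^\top)\,d_\pi(\cdot)=(1-\gamma)\mu .
\end{equation}
In particular, $d_\pi$ depends smoothly on $\pi$. As in
\citet[Assumption~A.1]{milosevic2024}, we assume \emph{exploration}:
$d_\pi(s)>0$ for all $\pi$ and $s$ (see also Remark~\ref{rem:exploration}).

We use the standard fact \citep{altman1999} that a convex combination $d$ of
occupancy measures is the occupancy measure of the policy
$\pi(a|s)=d(s,a)/d(s)$, where $d(s)=\sum_a d(s,a)$. Indeed, $d$ inherits the
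linear equations $d(s)-\gamma\sum_{s',a'}P(s|s',a')d(s',a')=(1-\gamma)\mu(s)$,
and for this $\pi$ they are \eqref{eq:bellman}.

Write $V_f(\pi)=f^\top d_\pi$ and $x_i(\pi)=b_i-V_{c_i}(\pi)$, and set
\[
\Pi_\safe=\{\pi: x_i(\pi)\ge0\text{ for all }i\},\qquad
\Pi^\circ=\{\pi: x_i(\pi)>0\text{ and }\pi(a|s)>0\text{ for all }i,s,a\}.
\]
Let $V^\star_{r,\C}$ be the maximum of $V_r$ over $\Pi_\safe$, and let $\Opt$ be
the set of maximizers.

\paragraph{The Constrained Divergence}
Fix weights $\beta_i>0$ and a convex, twice differentiable function
$\phi\colon\R_{>0}\to\R$ with infinite slope at zero, that is,
\[
\phi'(x)\to-\infty\quad\text{as }x\searrow0 .
\]
\citet{milosevic2024} print this condition with $+\infty$. No convex function
satisfies that, and their examples $x\log x$ and $-\log x$ have the sign used
here. Put $\phi(0)=\lim_{x\searrow0}\phi(x)\in(-\infty,+\infty]$. Their
potential is
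\[
\Phi_\C(d)=\sum_{s,a}d(s,a)\log\frac{d(s,a)}{d(s)}
+\sum_{i=1}^m\beta_i\,\phi(b_i-c_i^\top d).
\]
Its Bregman divergence is $D_\C=D_\K+\sum_i\beta_iD_{\phi_i}$, where
\begin{align*}
D_\K(\pi\|\pi')&=\sum_{s,a}d_\pi(s,a)\log\frac{\pi(a|s)}{\pi'(a|s)}
=\sum_s d_\pi(s)\,D_{\mathrm{KL}}\big(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big),\\
D_{\phi_i}(\pi\|\pi')&=\phi(x_i(\pi))-\phi(x_i(\pi'))
-\phi'(x_i(\pi'))\big(x_i(\pi)-x_i(\pi')\big).
\end{align*}
Terms with $d_\pi(s,a)=0$ are omitted, and the second line is defined for
$x_i(\pi)\ge0$ and $x_i(\pi')>0$. Convexity of $\phi$ gives $D_{\phi_i}\ge0$.
Positivity of the KL divergence and exploration give $D_\K(\pi\|\pi')>0$ for
$\pi\ne\pi'$.

\paragraph{The C-NPG Flow}
Let $\theta\mapsto\pi_\theta$ be a \emph{regular} parametrization on an open set
$\Theta\subseteq\R^p$: it is differentiable, and its Jacobian has the maximal
rank $|\cS|(|\cA|-1)$ everywhere. The original statement also asks for
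surjectivity, which we do not need. With $d_\theta=d_{\pi_\theta}$, the flow is
\begin{equation}\label{eq:flow}
\partial_t\theta_t=G_\C(\theta_t)^+\nabla V_r(\theta_t),\qquad
G_\C(\theta)_{kl}=\partial_{\theta_k}d_\theta^\top\,
\nabla^2\Phi_\C(d_\theta)\,\partial_{\theta_l}d_\theta ,
\end{equation}
where $G^+$ is any matrix with $GG^+G=G$. The right-hand side is defined when
$\pi_\theta\in\Pi^\circ$. A \emph{solution} is a differentiable curve
$(\theta_t)_{0\le t<T}$, with $T\le\infty$, along which \eqref{eq:flow} is
defined and holds. We abbreviate $\pi_t=\pi_{\theta_t}$.

\section{A Limit Formula for Constrained MDPs}\label{sec:identity}

Throughout this section we fix a solution of \eqref{eq:flow}. Both propositions
are proved in Appendix~\ref{app:identity}.

\subsection{Slacks and Slopes}

A safe occupancy measure satisfies one inequality for each pair $(s,a)$ and one
for each cost $i$. Let $j$ range over both kinds of index. To each inequality we
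attach a \emph{slack} $x_j$ and a \emph{slope} $y_j$:
\begin{align*}
x_{s,a}(\pi)&=d_\pi(s,a), &
y_{s,a}(\pi)&=\log\pi(a|s)-\log\pi_0(a|s),\\
x_i(\pi)&=b_i-V_{c_i}(\pi), &
y_i(\pi)&=\beta_i\big(\phi'(x_i(\pi))-\phi'(x_i(\pi_0))\big).
\end{align*}
We call $j$ \emph{active} at $\pi$ if $x_j(\pi)=0$. Thus $\Pi^\circ$ consists of
the safe policies with no active index. With the convention
$\log0=\phi'(0)=-\infty$,
\begin{equation}\label{eq:slopes}
y_j\colon\Pi_\safe\to[-\infty,\infty)\text{ is continuous, and }
y_j(\pi)=-\infty\iff x_j(\pi)=0 .
\end{equation}

\begin{proposition}[Integrated flow]\label{prop:linear}
For all $\pi,\pi'\in\Pi$ and all $t\in[0,T)$,
\begin{equation}\label{eq:linear}
t\big(V_r(\pi)-V_r(\pi')\big)=\sum_j y_j(\pi_t)\big(x_j(\pi)-x_j(\pi')\big).
\end{equation}
\end{proposition}

\subsection{Passing to a Cluster Point}

Now let $\pi'$ be a cluster point of the trajectory and let $\pi$ be safe. By
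\eqref{eq:slopes}, a slope can diverge only if $x_j(\pi')=0$. Its coefficient in
\eqref{eq:linear} is then $x_j(\pi)\ge0$.

\begin{proposition}[Limit formula]\label{prop:limit}
Let $t_n\in[0,T)$ be any times such that $\pi_{t_n}\to\bar\pi$. Then, for every
$\pi\in\Pi_\safe$,
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}t_n\big(V_r(\pi)-V_r(\bar\pi)\big)
=\sum_j y_j(\bar\pi)\big(x_j(\pi)-x_j(\bar\pi)\big)\in[-\infty,\infty),
\end{equation}
where $(-\infty)\cdot0=0$. The limit is finite if and only if every index that
is active at $\bar\pi$ is active at $\pi$.
\end{proposition}

\section{Analysis}\label{sec:analysis}

We now read the guarantees for C-NPG off \eqref{eq:limit}, under the assumptions
of Section~\ref{sec:background}. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Invariance of the Safe Set}

The flow is undefined on the constraint surface, so safety means that no
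solution approaches that surface in finite time.

\begin{theorem}[Safety; {\citealp[Theorem~4.4]{milosevic2024}}]\label{thm:safety}
For every solution on a bounded interval $[0,T)$, the closure of
$\{\pi_t:0\le t<T\}$ is contained in $\Pi^\circ$. Consequently, the safe set is
invariant: a continuous curve $(\theta_t)$ that starts with $\pi_0\in\Pi^\circ$,
and obeys \eqref{eq:flow} wherever that equation is defined, has
$\pi_t\in\Pi^\circ\subseteq\Pi_\safe$ at all times.
\end{theorem}

\subsection{Convergence and Implicit Bias}

If $\phi(0)=+\infty$ and some cost constraint is active at every optimal policy,
then $D_\C(\cdot\|\pi_0)$ is infinite on all of $\Opt$ and cannot single out a
policy. To cover this case too, we drop the terms of such constraints, which are
constant on $\Opt$. Set
\[
I=\{i: x_i(\pi)>0\text{ for some }\pi\in\Opt\},\qquad
D_\C^I=D_\K+\sum_{i\in I}\beta_iD_{\phi_i}.
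\]

\begin{theorem}[Convergence; cf.\ {\citealp[Theorem~4.5]{milosevic2024}}]
\label{thm:convergence}
Let $(\theta_t)_{t\ge0}$ be a solution. Then $\pi_t$ converges to a policy
$\pi^\star\in\Opt$, and so $V_r(\pi_t)\to V^\star_{r,\C}$. Moreover:
\begin{enumerate}
\item[(a)] Every index that is active at $\pi^\star$ is active at all policies
in $\Opt$.
\item[(b)] The policy $\pi^\star$ is the unique minimizer of
$D_\C^I(\cdot\|\pi_0)$ over $\Opt$.
\item[(c)] The policy $\pi^\star$ minimizes $D_\C(\cdot\|\pi_0)$ over $\Opt$. It
is the only minimizer unless this function is identically $+\infty$ on $\Opt$.
\end{enumerate}
\end{theorem}

Part (c) is the original projection formula, and part (b) is a form of it that
determines the limit for every barrier. Part (a) is the minimality of the active
constraints, which \citet{milosevic2024} obtain from an additional lemma.

Like the original, Theorem~\ref{thm:convergence} is about a given solution on
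$[0,\infty)$. The original proof also asserts that the flow of occupancy
measures is well posed. Neither theorem above depends on this, but it follows
from the same identities.

\begin{corollary}[Well-posedness]\label{cor:existence}
Two solutions with the same initial policy have the same policies for as long as
both exist. If $\phi$ is $C^2$ and $\theta\mapsto\pi_\theta$ is a $C^1$
diffeomorphism onto the policies of full support, then a solution on
$[0,\infty)$ exists for every $\pi_0\in\Pi^\circ$.
\end{corollary}

This covers the tabular softmax with one logit per state fixed. It also covers
affine coordinates on the positive occupancy measures, in which \eqref{eq:flow}
is the Hessian gradient flow itself.

\section{Conclusion and outlook}

Safety, optimality and the implicit bias of C-NPG all follow from one limit,
which exists because the diverging terms share a sign. The argument uses the
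linearity of the return in the occupancy measure and the finiteness of the set
of inequalities. Being a compactness argument, it gives no convergence rate, and
the original theorems state none. Guarantees for the sampled, discrete-time
algorithm would require control of the errors in \eqref{eq:linear}, which we have
not attempted.

\section*{Impact Statement}
This note simplifies the proof of a known guarantee. That guarantee concerns
expected costs along an exact flow and does not certify the safety of a deployed
system.

\appendix

\section{Details on the Limit Formula}\label{app:identity}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Fix $\theta=\theta_t$, put $G=G_\C(\theta)$, and let $\partial_u$ denote the
derivative at $\theta$ in the direction $u\in\R^p$. Since
$\nabla\Phi_\C(d_\theta)=\log\pi_\theta-\sum_i\beta_i\phi'(x_i(\pi_\theta))c_i$,
the chain rule gives
\begin{equation}\label{eq:gram}
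u^\top Gv=\sum_j\partial_ux_j\;\partial_vy_j .
\end{equation}

We first remove the pseudo-inverse. Insert
$x_{s,a}=d_\theta(s)\pi_\theta(a|s)$ into \eqref{eq:gram} and use
$\sum_a\partial_u\pi_\theta(a|s)=0$ to get
\[
u^\top Gu=\sum_{s,a}d_\theta(s)\frac{(\partial_u\pi_\theta(a|s))^2}{\pi_\theta(a|s)}
+\sum_i\beta_i\phi''(x_i)(\partial_ux_i)^2 .
\]
Hence $Gu=0$ implies $\partial_u\pi_\theta=0$, and so $u^\top\nabla V_r=0$. As
$G$ is symmetric, $\nabla V_r$ lies in its range. Therefore
$G\,\partial_t\theta_t=GG^+\nabla V_r=\nabla V_r$, which by \eqref{eq:gram}
means
\begin{equation}\label{eq:weak}
\partial_uV_r=\sum_j\partial_ux_j\;\frac{d}{dt}y_j(\pi_t)
\qquad\text{for all }u\in\R^p .
\end{equation}

Next we choose $u$. The policies with occupancy measures
$(1-\varepsilon)d_\theta+\varepsilon d_\pi$, for $0\le\varepsilon<1$, form a
smooth curve starting at $\pi_\theta$. By regularity, its initial velocity is
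$\partial_u\pi_\theta$ for some $u$, and then
$\partial_ud_\theta=d_\pi-d_\theta$ by the chain rule. Doing the same for $\pi'$
and subtracting, we find $u$ with $\partial_ud_\theta=d_\pi-d_{\pi'}$. Since
$V_r$ and the $x_j$ are affine in the occupancy measure, \eqref{eq:weak} becomes
\[
V_r(\pi)-V_r(\pi')=\frac{d}{dt}\sum_jy_j(\pi_t)\big(x_j(\pi)-x_j(\pi')\big).
\]
This holds for every $t$, and $y_j(\pi_0)=0$, so \eqref{eq:linear} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
The set $\Pi_\safe$ is closed, so it contains $\bar\pi$. Take $\pi'=\bar\pi$ and
$t=t_n$ in \eqref{eq:linear}, and apply \eqref{eq:slopes} to each term. If
$x_j(\bar\pi)>0$, the $j$-th term has the finite limit
$y_j(\bar\pi)(x_j(\pi)-x_j(\bar\pi))$. If $x_j(\bar\pi)=0$, the term equals
$y_j(\pi_{t_n})\,x_j(\pi)$. This is identically zero when $x_j(\pi)=0$, and it
tends to $-\infty$ when $x_j(\pi)>0$.
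\end{proof}

\section{Proofs of Section~\ref{sec:analysis}}\label{app:proofs}

\subsection{Proofs of the two theorems}

\begin{proof}[Proof of Theorem~\ref{thm:safety}]
Let $\pi_{t_n}\to\bar\pi$ with $t_n<T<\infty$, and take $\pi=\pi_0$ in
\eqref{eq:limit}. The sequence on the left is bounded, so the limit is finite.
No index is active at $\pi_0$, so none is active at $\bar\pi$. That is,
$\bar\pi\in\Pi^\circ$.

For the second claim, suppose that the curve leaves $\Pi^\circ$. As $\Pi^\circ$
is open in $\Pi$, there is a first time $T>0$ with $\pi_T\notin\Pi^\circ$. The
curve is a solution on $[0,T)$, so the first claim gives $\pi_T\in\Pi^\circ$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Let $\pi_{t_n}\to\bar\pi$ with $t_n\to\infty$. For every safe $\pi$, the limit
in \eqref{eq:limit} is less than $+\infty$, so $V_r(\pi)\le V_r(\bar\pi)$. Hence
$\bar\pi\in\Opt$.

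Now let $\pi\in\Opt$. Then the left-hand side of \eqref{eq:limit} is zero. In
particular it is finite, so $\bar\pi$ has property~(a), and
$I=\{i:x_i(\bar\pi)>0\}$. Thus only indices that are inactive at $\bar\pi$
contribute to the three divergences below. Expanding their definitions gives the
usual three-point identity
\[
D_\C^I(\pi\|\pi_0)=D_\C^I(\pi\|\bar\pi)+D_\C^I(\bar\pi\|\pi_0)
+\sum_{j:\,x_j(\bar\pi)>0}y_j(\bar\pi)\big(x_j(\pi)-x_j(\bar\pi)\big),
\]
where both sides are $+\infty$ if $\phi(x_i(\pi))=+\infty$ for some $i\in I$.
The last sum is zero by \eqref{eq:limit}. Moreover, $D_\C^I(\bar\pi\|\pi_0)$ is
finite, and $D_\C^I(\pi\|\bar\pi)\ge D_\K(\pi\|\bar\pi)>0$ for $\pi\ne\bar\pi$.
So $\bar\pi$ has property~(b).

Property~(b) determines $\bar\pi$ independently of the sequence $(t_n)$. Since
$\Pi$ is compact, $\pi_t$ converges to this policy. Finally, $x_i$ vanishes on
$\Opt$ for $i\notin I$. On $\Opt$, the function $D_\C(\cdot\|\pi_0)$ is
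therefore $D_\C^I(\cdot\|\pi_0)$ plus a constant in $[0,+\infty]$, which
gives~(c).
\end{proof}

\subsection{Well-posedness and the role of exploration}

Nothing in this subsection is used in the proofs above.

\begin{proof}[Proof of Corollary~\ref{cor:existence}]
Let $\pi_t$ and $\tilde\pi_t$ be the policies of two solutions starting at
$\pi_0$. Write \eqref{eq:linear} for each of them with
$(\pi,\pi')=(\pi_t,\tilde\pi_t)$ and subtract:
\[
0=\sum_j\big(y_j(\pi_t)-y_j(\tilde\pi_t)\big)\big(x_j(\pi_t)-x_j(\tilde\pi_t)\big)
=D_\C(\pi_t\|\tilde\pi_t)+D_\C(\tilde\pi_t\|\pi_t).
\]
Hence $\pi_t=\tilde\pi_t$.

Under the additional assumptions, $G_\C$ is continuous on the open set
$U=\{\theta:\pi_\theta\in\Pi^\circ\}$. It is invertible there, because
$G_\C u=0$ implies $\partial_u\pi_\theta=0$ and hence $u=0$. By Peano's theorem,
a continuous vector field on $U$ has a maximal forward solution from each point,
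and such a solution leaves every compact subset of $U$ if its lifetime is
finite. Theorem~\ref{thm:safety} rules this out, since
$\theta\mapsto\pi_\theta$ maps $U$ homeomorphically onto $\Pi^\circ$.
\end{proof}

\begin{remark}\label{rem:exploration}
Without exploration, $D_\C(\pi\|\pi_0)$ ignores what $\pi$ does at states that
it never visits, so the projection need not be a single policy. The proofs of
the two theorems then apply with three changes.

First, omit the states that no policy visits. Every policy of full support
visits all the others, which is all that Proposition~\ref{prop:linear} uses.
Second, distinguish the indices at $\bar\pi$ by whether $y_j(\bar\pi)=-\infty$,
which still implies $x_j(\bar\pi)=0$. Then \eqref{eq:limit} holds, and it is
finite exactly when $x_j(\pi)=0$ for all such $j$. Third,
$D_\K(\pi\|\bar\pi)=0$ now gives only $d_\pi(s,a)=d_\pi(s)\bar\pi(a|s)$, and
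hence $d_\pi=d_{\bar\pi}$ by \eqref{eq:bellman}.

Thus the flow is still safe, its occupancy measures converge, and every cluster
point of $\pi_t$ lies in $\Opt$ and minimizes both $D_\C^I(\cdot\|\pi_0)$ and
$D_\C(\cdot\|\pi_0)$ there.
\end{remark}

\end{document}
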